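\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{observation}{\bf Observation}

\newcommand{\D}{\mathcal{D}}
\newcommand{\gmin}{\underline{\gamma}}
\newcommand{\gmax}{\overline{\gamma}}

\title{A Short Proof of the Characterization of Group-Fair Social Choice Rules under Single-Peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider agents who are divided into groups and may report any strict single-peaked preference over finitely many alternatives on a line. Sreedurga, Sadhukhan, Roy, and Narahari characterized the random social choice rules that are unanimous, strategy-proof, group-wise anonymous, and weakly or strongly fair in this setting. They did so in two ways: (i) directly, by fixed ballots, and (ii) as convex combinations of group min-max rules. Their proof starts from earlier characterizations of strategy-proof rules and uses Farkas' lemma and the max-flow min-cut theorem. We prove both characterizations from the definitions alone. The main step is that, wherever the line is cut, every peak can be moved next to the cut without changing the probability of either side. What remains is an election between two alternatives. This gives the fixed ballots, and their quantiles give the min-max rules.
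\end{abstract}

\section{Introduction}\label{sec:intro}
A random social choice rule turns the rankings reported by a set of agents into a lottery over alternatives. When the agents belong to groups, a planner may want to treat the members of each group alike and to promise each group some probability on alternatives that represent it. Sreedurga et al.\ \cite{SSRN} determined which unanimous and strategy-proof rules do this when preferences are single-peaked on a finite line. The subject of this paper is a short, self-contained proof of their result.

\smallskip
\noindent{\bf Single-Peaked Domain}. Min-max rules go back to Moulin \cite{Moulin}. Ehlers et al.\ \cite{EPS} showed, for a continuum of alternatives, that the unanimous and strategy-proof random rules are the probabilistic fixed ballot rules. Finite versions and extensions appear in \cite{CRSSZ,PRS,RS}, and the related fact that such rules depend only on the peaks is studied in \cite{CZ}. Peters et al.\ \cite{PRSS} used Farkas' lemma and network flows to write these rules as mixtures of deterministic ones. Pycia and \"Unver \cite{PU} gave a constructive decomposition, with and without anonymity.

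The shortest earlier route to the fixed ballot form that we know of passes through a recent theorem of Farace \cite{Farace}. On the single-peaked domain, it expresses any strategy-proof rule as a constant plus a nonnegative combination of rules that each decide between two alternatives. Its proof joins preferences by shortest paths of adjacent swaps inside the domain (see \cite{Sato}), commutes the swaps of two agents, assembles the representation, and eliminates the terms that depend on one agent's whole ranking. To reach fixed ballots, one would then use unanimity to discard the pairs that are not neighbours on the line.

\smallskip
\noindent{\bf Fairness for Groups}. Sreedurga et al.\ \cite{SSRN} introduced group-wise anonymity and a weak and a strong notion of fairness across groups. They take the fixed ballot and min-max characterizations as known. The central step of their paper shows that a group-wise anonymous rule can be decomposed into deterministic rules that are again group-wise anonymous. It follows the network method of \cite{PRSS} and needs a separate lemma on the capacity of cuts. The fairness conditions are then derived in four separate arguments.

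The next example shows the observation on which our proof rests.

\begin{example}\label{eg:move}
Let $a_1\prec\dots\prec a_5$, and cut the line between $a_3$ and $a_4$. Suppose an agent changes her ranking from $a_2\,a_3\,a_4\,a_1\,a_5$ to $a_3\,a_2\,a_4\,a_1\,a_5$. The set of alternatives she ranks above $a_4$ is the same as before, and so is the set above $a_5$. A strategy-proof rule therefore leaves the probabilities of $a_4$ and $a_5$ as they were. Her peak is now next to the cut, and no probability has crossed it.
\end{example}

\noindent{\bf Contributions}. We prove all the direct and extreme point characterizations in Sections 4 and 5 of \cite{SSRN}, in the model of that paper and without invoking any earlier theorem. The work is done by Lemma~\ref{lem:cut}, whose proof applies the move of Example~\ref{eg:move} once to each agent and then examines a two-alternative election. It needs no preliminary proof that only peaks matter, no induction on the number of agents, no paths of adjacent swaps, and no analysis of how two agents' deviations interact. Taking quantiles of the ballots then replaces Farkas' lemma, the flow network, and the lemma on cuts. One argument gives both direct fairness conditions, and one identity converts them into the extreme point conditions. Our proof uses the full single-peaked domain, as \cite{SSRN} does. Several of the works above cover other domains as well, and we make no claim about those.

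The separate ingredients have earlier sources. The invariance in Example~\ref{eg:move} is Gibbard's observation that strategy-proof rules are localized \cite{Gibbard}. Moving a peak without affecting the far side of a cut is a form of uncompromisingness \cite{BJ,EPS}. Describing a deterministic rule by one binary vote per cut is the viewpoint of \cite{BGS,NP}, and Lemma~\ref{lem:mm} is the group version of that description. The quantile coupling is the standard one for stochastically ordered distributions. Its use here is in the spirit of \cite{PU}, and Farace \cite{Farace} thresholds two-outcome rules in the same way. Our contribution is the direct reduction to two alternatives in Lemma~\ref{lem:cut}, and the short complete proof that results.

\smallskip
\noindent{\bf Outline}. Section~\ref{sec:prelim} fixes notation and proves the main lemma. Section~\ref{sec:groups} recalls the fairness notions. Sections~\ref{sec:dc} and~\ref{sec:epc} prove the direct and the extreme point characterizations.

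\section{Preliminaries}\label{sec:prelim}
The agents form the set $N=\{1,\dots,n\}$, and the alternatives $a_1\prec\dots\prec a_m$ form the set $A$. For $x\le y$, the interval $\{a_x,\dots,a_y\}$ is written $[a_x,a_y]$. We put $L_t=[a_1,a_t]$ and $L_0=\emptyset$, and think of $L_t$ as the left side of the \emph{cut} $t$.

\subsection{Preferences}
A preference $P_i$ is a strict ranking of $A$. Its first element $P_i(1)$ is its \emph{peak}. The \emph{upper contour set} $U(a,P_i)$ consists of $a$ and everything ranked above $a$.

\begin{definition}
A preference $P_i$ is \textbf{single-peaked} if it ranks $a$ above $b$ whenever $P_i(1)\preceq a\prec b$ or $b\prec a\preceq P_i(1)$. Equivalently, all its upper contour sets are intervals.
\end{definition}

We write $\D$ for the set of all single-peaked preferences. For a profile $P\in\D^n$ and $0\le t\le m$, let $S(t;P)=\{i\in N: P_i(1)\in L_t\}$.

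\subsection{Social Choice Functions and their Properties}
A \emph{random social choice function} (RSCF) is a map $\varphi:\D^n\to\Delta A$, and $\varphi_B(P)$ is the probability that $\varphi(P)$ gives to $B\subseteq A$. A \emph{deterministic} one (DSCF) is a map $f:\D^n\to A$, which we regard as an RSCF whose values are point masses. When $\varphi$ is understood, we write
\[
F_t(P)=\varphi_{L_t}(P),\qquad\text{so that } F_0=0 \text{ and } F_m=1.
\]

\begin{definition}
An RSCF $\varphi$ is \textbf{unanimous} if $\varphi_a(P)=1$ whenever all peaks in $P$ equal $a$. It is \textbf{strategy-proof} if $\varphi_U(P)\ge\varphi_U(P_i',P_{-i})$ for every profile $P$, agent $i$, report $P_i'\in\D$, and upper contour set $U$ of $P_i$.
\end{definition}

\subsection{Unanimous and Strategy-Proof RSCFs}

\begin{lemma}\label{lem:cut}
Let $\varphi$ be a unanimous and strategy-proof RSCF on $\D^n$. If $S(t;P)\supseteq S(t;Q)$, then $F_t(P)\ge F_t(Q)$.
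\end{lemma}

\begin{proof}
We may assume $0<t<m$.

\smallskip
\noindent\textbf{Step 1: Moving the peaks to the cut.}
Suppose $P_i(1)\preceq a_t$. Then $U(a_t,P_i)=[a_s,a_t]$ for some $s\le t$. Let $P_i'$ begin with $a_t,a_{t-1},\dots,a_s$ and continue as $P_i$ does. Its upper contour sets are intervals, so $P_i'\in\D$. For each $b\succ a_t$, the sets $U(b,P_i)$ and $U(b,P_i)\setminus\{b\}$ are upper contour sets of both $P_i$ and $P_i'$. By strategy-proofness in both directions, their probabilities do not change when $i$ switches to $P_i'$. Hence the probability of each $b\succ a_t$ is unchanged, and so is $F_t$. Symmetrically, a peak to the right of $a_t$ can be moved to $a_{t+1}$ without changing $F_t$.

Doing this for each agent turns any profile into one with all peaks in $\{a_t,a_{t+1}\}$, with the same $S(t;\cdot)$ and the same $F_t$. In particular, unanimity gives, for every profile $R$ and every cut $r$,
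\begin{equation}\label{eq:ends}
F_r(R)=0\ \text{ if } S(r;R)=\emptyset,\qquad F_r(R)=1\ \text{ if } S(r;R)=N.
\end{equation}
(For $r=0$ and $r=m$ this is trivial.)

\smallskip
\noindent\textbf{Step 2: An election between two alternatives.}
By Step 1, we may assume that all peaks in $P$ and $Q$ lie in $\{a_t,a_{t+1}\}$. At every profile with this property, \eqref{eq:ends} gives $F_{t-1}=0$ and $F_{t+1}=1$, so
\[
F_t=\varphi_{a_t}=1-\varphi_{a_{t+1}}.
\]
Pass from $P$ to $Q$ one agent at a time. If $P_i(1)=a_t$, then by strategy-proofness the switch away from $P_i$ cannot raise $\varphi_{a_t}$. Otherwise $i\notin S(t;P)$, so $Q_i(1)=a_{t+1}$, and the switch to $Q_i$ cannot lower $\varphi_{a_{t+1}}$. Thus $F_t$ never increases.
\end{proof}

\section{Fairness for Groups of Agents}\label{sec:groups}
The notions in this section are those of \cite{SSRN}. Fix a partition of $N$ into groups $N_q$, $q\in G=\{1,\dots,g\}$, and write $P_{N_q}$ for the preferences of the members of $N_q$.

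\begin{definition}
An RSCF is \textbf{group-wise anonymous} if its value is unchanged by every permutation of the agents that maps each group to itself.
\end{definition}

Each group has a quota $\eta_q\in[0,1]$, a number $\kappa_q\in\{1,\dots,m\}$, and a \emph{representative function} $\psi_q$, which assigns to each $P_{N_q}$ an interval of exactly $\kappa_q$ alternatives. These data are fixed from now on. In \cite{SSRN} the interval must also meet the range spanned by the group's peaks. We shall not need that assumption.

\begin{definition}
An RSCF $\varphi$ is $(\kappa_G,\psi_G,\eta_G)$-\textbf{weak fair} if $\varphi_{\psi_q(P_{N_q})}(P)\ge\eta_q$ for all $P$ and $q$. It is $(\kappa_G,\psi_G,\eta_G)$-\textbf{strong fair} if, for all $P$ and $q$, some $a\in\psi_q(P_{N_q})$ has $\varphi_a(P)\ge\eta_q$.
\end{definition}

\noindent\textbf{Counting peaks:} Let $\Gamma=\prod_{q\in G}\{0,\dots,|N_q|\}$. We write $\gamma\gg\gamma'$ if $\gamma_q\ge\gamma'_q$ for all $q$, and denote the least and greatest elements of $\Gamma$ by $\gmin$ and $\gmax$. Define $\alpha(t;P)\in\Gamma$ by
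\[
\alpha_q(t;P)=|S(t;P)\cap N_q|.
\]
This number depends only on $P_{N_q}$. For each $\gamma\in\Gamma$, fix a profile $P^\gamma$ in which $\gamma_q$ members of each group $N_q$ have peak $a_1$ and everyone else has peak $a_m$. Then $\alpha(t;P^\gamma)=\gamma$ for $0<t<m$.

\smallskip
\noindent\textbf{Feasibility:} An alternative $a_x$ is \emph{feasible at} $(z_0,z_1;\psi_q)$ if some $P_{N_q}$ with $\psi_q(P_{N_q})=[a_x,a_{x+\kappa_q-1}]$ has exactly $z_0$ peaks in $L_{x-1}$ and exactly $z_1$ peaks in $L_{x+\kappa_q-1}$. The interval $[a_x,a_{x+\kappa_q-1}]$ is \emph{feasible at} $(z_0,\dots,z_{\kappa_q};\psi_q)$ if it equals $\psi_q(P_{N_q})$ for some $P_{N_q}$ that has exactly $z_j$ peaks in $L_{x-1+j}$ for each $j=0,\dots,\kappa_q$.

\section{Direct Characterization (DC)}\label{sec:dc}
Theorem~\ref{thm:dc} below is the result of \cite[Section 4.1]{SSRN}, and Theorem~\ref{thm:dcfair} consists of the results of \cite[Sections 4.2 and 4.3]{SSRN}.

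\subsection{DC: Group-Wise Anonymity}

\begin{definition}\label{def:pfgbr}
An RSCF $\varphi$ is a \textbf{probabilistic fixed group ballot rule} (PFGBR) if there are ballots $\beta_\gamma\in\Delta A$, $\gamma\in\Gamma$, with
\begin{enumerate}[(i)]
\item \textbf{Ballot Unanimity:} $\beta_{\gmin}(a_m)=\beta_{\gmax}(a_1)=1$,
\item \textbf{Monotonicity:} $\beta_\gamma(L_t)\ge\beta_{\gamma'}(L_t)$ for all $t$ whenever $\gamma\gg\gamma'$,
\end{enumerate}
such that, for all $P\in\D^n$ and $0\le t\le m$,
\begin{equation}\label{eq:ballot}
F_t(P)=\beta_{\alpha(t;P)}(L_t).
\end{equation}
\end{definition}

In \cite{SSRN}, formula \eqref{eq:ballot} is written in the equivalent form $\varphi_{a_t}(P)=\beta_{\alpha(t;P)}(L_t)-\beta_{\alpha(t-1;P)}(L_{t-1})$. Taking $P=P^\gamma$ in \eqref{eq:ballot} shows that the rule determines its ballots: $\beta_\gamma=\varphi(P^\gamma)$.

\begin{example}\label{eg:ballot}
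Take three alternatives and a single group of three agents, so that $\Gamma=\{0,1,2,3\}$. Let $\beta_1=(0.2,0.3,0.5)$ and $\beta_2=(0.4,0.4,0.2)$. If the peaks are $a_1,a_2,a_3$, then $F_1=\beta_1(L_1)=0.2$ and $F_2=\beta_2(L_2)=0.8$. The outcome is $(0.2,0.6,0.2)$.
\end{example}

\begin{theorem}\label{thm:dc}
The unanimous, strategy-proof, and group-wise anonymous RSCFs on $\D^n$ are exactly the PFGBRs.
\end{theorem}

\begin{proof}
\textbf{(Necessity:)} If $\alpha(t;P)\gg\alpha(t;Q)$, we can permute the preferences in $Q$ within groups so that $S(t;P)\supseteq S(t;Q)$. By group-wise anonymity and Lemma~\ref{lem:cut}, therefore,
\begin{equation}\label{eq:mono}
\alpha(t;P)\gg\alpha(t;Q)\ \Longrightarrow\ F_t(P)\ge F_t(Q).
\end{equation}
Set $\beta_\gamma=\varphi(P^\gamma)$. Unanimity gives (i). Let $0<t<m$, the other two cuts being trivial. Applying \eqref{eq:mono} to $P^\gamma$ and $P^{\gamma'}$ gives (ii). Applying it in both directions to $P$ and $P^{\alpha(t;P)}$ gives \eqref{eq:ballot}.

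\smallskip
\noindent\textbf{(Sufficiency:)} Permutations within groups do not change $\alpha$, so a PFGBR is group-wise anonymous. If all peaks equal $a_t$, then $\varphi_{a_t}(P)=\beta_{\gmax}(L_t)-\beta_{\gmin}(L_{t-1})=1$. Finally, an upper contour set of $P_i$ is an interval $[a_x,a_y]$ containing $P_i(1)$, and its probability is
\[
\beta_{\alpha(y;P)}(L_y)-\beta_{\alpha(x-1;P)}(L_{x-1}).
\]
Agent $i$ is counted in $\alpha(y;P)$ and not in $\alpha(x-1;P)$. A misreport can only lower the first vector and raise the second, so by (ii) it cannot raise this probability.
\end{proof}

\subsection{DC: Weak and Strong Fairness}

\begin{theorem}\label{thm:dcfair}
Let $\varphi$ be an RSCF on $\D^n$.
\begin{enumerate}[(a)]
\item It is unanimous, strategy-proof, group-wise anonymous, and $(\kappa_G,\psi_G,\eta_G)$-weak fair if and only if it is a PFGBR with the following property. Whenever $q\in G$, $\gamma\gg\gamma'$, and $a_x$ is feasible at $(\gamma'_q,\gamma_q;\psi_q)$,
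\[
\beta_\gamma(L_{x+\kappa_q-1})-\beta_{\gamma'}(L_{x-1})\ge\eta_q.
\]
\item It is unanimous, strategy-proof, group-wise anonymous, and $(\kappa_G,\psi_G,\eta_G)$-strong fair if and only if it is a PFGBR with the following property. Whenever $q\in G$, $\gamma^{\kappa_q}\gg\dots\gg\gamma^0$, and $[a_x,a_{x+\kappa_q-1}]$ is feasible at $(\gamma^0_q,\dots,\gamma^{\kappa_q}_q;\psi_q)$, some $t\in\{0,\dots,\kappa_q-1\}$ satisfies
\[
\beta_{\gamma^{t+1}}(L_{x+t})-\beta_{\gamma^t}(L_{x+t-1})\ge\eta_q.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dc}, we may assume that $\varphi$ is a PFGBR. Fix $q$ and an interval $I=[a_x,a_{x+\kappa_q-1}]$. Take cuts $x-1=t_0<\dots<t_k=x+\kappa_q-1$, where $k=1$ in part (a) and $k=\kappa_q$ in part (b). In both parts, fairness to group $q$ at a profile $P$ with $\psi_q(P_{N_q})=I$ means
\begin{equation}\label{eq:fairP}
\max_{1\le j\le k}\big[F_{t_j}(P)-F_{t_{j-1}}(P)\big]\ge\eta_q.
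\end{equation}
In both parts, the stated property for $q$ and $x$ is that
\begin{equation}\label{eq:fairB}
\max_{1\le j\le k}\big[\beta_{\gamma^j}(L_{t_j})-\beta_{\gamma^{j-1}}(L_{t_{j-1}})\big]\ge\eta_q
\end{equation}
for every chain $\gamma^k\gg\dots\gg\gamma^0$ such that some $P_{N_q}$ with $\psi_q(P_{N_q})=I$ has exactly $\gamma^j_q$ peaks in $L_{t_j}$ for all $j$.

\smallskip
\noindent\textbf{(Necessity:)} Given such a chain and such a $P_{N_q}$, complete the profile as follows. In each group $h\ne q$, place $\gamma^0_h$ peaks at $a_1$, place $\gamma^j_h-\gamma^{j-1}_h$ peaks at $a_{t_j}$ for $j=1,\dots,k$, and place the rest at $a_m$. If $0<t_j<m$, then $\alpha(t_j;P)=\gamma^j$, so $F_{t_j}(P)=\beta_{\gamma^j}(L_{t_j})$. This last equality also holds for $t_j=0$ and $t_j=m$, where both sides are $0$ and $1$ respectively. Hence \eqref{eq:fairP} gives \eqref{eq:fairB}.

\smallskip
\noindent\textbf{(Sufficiency:)} Given $P$ with $\psi_q(P_{N_q})=I$, the vectors $\gamma^j=\alpha(t_j;P)$ form such a chain, and \eqref{eq:ballot} turns \eqref{eq:fairB} into \eqref{eq:fairP}.
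\end{proof}

\section{Extreme Point Characterization (EPC)}\label{sec:epc}
Theorem~\ref{thm:epc} below, together with Theorem~\ref{thm:dc}, gives the results of \cite[Section 5.1]{SSRN}. Theorem~\ref{thm:epcfair} consists of the results of \cite[Sections 5.2 and 5.3]{SSRN}.

\subsection{EPC: Group-Wise Anonymity}
Let $\tau_j(P_{N_q})$ be the $j$-th peak from the left in group $N_q$, counted with multiplicity, and let $\tau_0(P_{N_q})=a_1$.

\begin{definition}\label{def:gmmr}
Let $b_\gamma\in A$, $\gamma\in\Gamma$, satisfy $b_{\gmin}=a_m$, $b_{\gmax}=a_1$, and $b_\gamma\preceq b_{\gamma'}$ whenever $\gamma\gg\gamma'$. The \textbf{group min-max rule} (GMMR) with these parameters is
\[
f(P)=\min_{\gamma\in\Gamma}\ \max\{\tau_{\gamma_1}(P_{N_1}),\dots,\tau_{\gamma_g}(P_{N_g}),b_\gamma\}.
\]
A \textbf{random group min-max rule} is a convex combination $\sum_{w\in W}\lambda_wf_w$ of GMMRs. We write $b^w_\gamma$ for the parameters of $f_w$.
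\end{definition}

\begin{lemma}\label{lem:mm}
The GMMR with parameters $b_\gamma$ is the PFGBR whose ballots are the point masses at the $b_\gamma$.
\end{lemma}

\begin{proof}
For point masses, conditions (i) and (ii) of Definition~\ref{def:pfgbr} are the conditions on the parameters in Definition~\ref{def:gmmr}. For $t\ge1$, we have $\tau_{\gamma_q}(P_{N_q})\preceq a_t$ exactly when $\gamma_q\le\alpha_q(t;P)$. Hence
\[
f(P)\preceq a_t
\iff b_\gamma\preceq a_t\text{ for some $\gamma$ with }\alpha(t;P)\gg\gamma
\iff b_{\alpha(t;P)}\preceq a_t,
\]
which is \eqref{eq:ballot}.
\end{proof}

\begin{theorem}\label{thm:epc}
The unanimous, strategy-proof, and group-wise anonymous RSCFs on $\D^n$ are exactly the random group min-max rules. The deterministic ones among them are exactly the GMMRs.
\end{theorem}

\begin{proof}
\textbf{(Necessity:)} By Theorem~\ref{thm:dc}, the rule $\varphi$ is a PFGBR with ballots $\beta_\gamma$. For $u\in(0,1]$, let $b^u_\gamma$ be the leftmost $a_t$ with $\beta_\gamma(L_t)\ge u$. Then
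\[
b^u_\gamma\preceq a_t\iff u\le\beta_\gamma(L_t).
\]
By ballot unanimity and monotonicity, the $b^u_\gamma$ are the parameters of a GMMR $f^u$. If $u$ is uniformly distributed, Lemma~\ref{lem:mm} gives, for all $P$ and $t\ge1$,
\[
\Pr\big[f^u(P)\preceq a_t\big]=\Pr\big[u\le\beta_{\alpha(t;P)}(L_t)\big]=F_t(P).
\]
So $\varphi$ is the average of the $f^u$. This is a finite convex combination, because $f^u$ changes only when $u$ passes one of the finitely many numbers $\beta_\gamma(L_t)$. If $\varphi$ is deterministic, its ballots $\varphi(P^\gamma)$ are point masses, and every $f^u$ equals $\varphi$.

\smallskip
\noindent\textbf{(Sufficiency:)} A GMMR has the three properties by Lemma~\ref{lem:mm} and Theorem~\ref{thm:dc}, and convex combinations preserve each of them.
\end{proof}

\begin{example}
In Example~\ref{eg:ballot}, the parameters change at $u=0.2$, $0.4$, $0.5$, and $0.8$. The pair $(b^u_1,b^u_2)$ runs through $(a_1,a_1)$, $(a_2,a_1)$, $(a_2,a_2)$, $(a_3,a_2)$, $(a_3,a_3)$, with weights $0.2$, $0.2$, $0.1$, $0.3$, $0.2$. At the peaks $a_1,a_2,a_3$, these five rules select $a_1,a_2,a_2,a_2,a_3$, which reproduces the outcome $(0.2,0.6,0.2)$.
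\end{example}

\begin{observation}
When every group is a singleton, group-wise anonymity is vacuous and $\Gamma$ is the set of coalitions. Theorems~\ref{thm:dc} and~\ref{thm:epc} then become the fixed ballot and random min-max characterizations on $\D^n$, which are the two results that \cite{SSRN} quotes from \cite{EPS} and \cite{PU}.
\end{observation}

\subsection{EPC: Weak and Strong Fairness}

\begin{theorem}\label{thm:epcfair}
Let $\varphi$ be an RSCF on $\D^n$.
\begin{enumerate}[(a)]
\item It is unanimous, strategy-proof, group-wise anonymous, and $(\kappa_G,\psi_G,\eta_G)$-weak fair if and only if it is a random group min-max rule $\sum_w\lambda_wf_w$ with the following property. Whenever $q\in G$, $\gamma\gg\gamma'$, and $a_x$ is feasible at $(\gamma'_q,\gamma_q;\psi_q)$,
\[
\sum_{\{w\,:\ b^w_{\gamma'}\succeq a_x,\ b^w_\gamma\preceq a_{x+\kappa_q-1}\}}\lambda_w\ \ge\ \eta_q.
\]
\item It is unanimous, strategy-proof, group-wise anonymous, and $(\kappa_G,\psi_G,\eta_G)$-strong fair if and only if it is a random group min-max rule $\sum_w\lambda_wf_w$ with the following property. Whenever $q\in G$, $\gamma^{\kappa_q}\gg\dots\gg\gamma^0$, and $[a_x,a_{x+\kappa_q-1}]$ is feasible at $(\gamma^0_q,\dots,\gamma^{\kappa_q}_q;\psi_q)$, some $t\in\{0,\dots,\kappa_q-1\}$ satisfies
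\[
\sum_{\{w\,:\ b^w_{\gamma^t}\succeq a_{x+t},\ b^w_{\gamma^{t+1}}\preceq a_{x+t}\}}\lambda_w\ \ge\ \eta_q.
\]
\end{enumerate}
In each part, the property holds for one decomposition of $\varphi$ into GMMRs only if it holds for all of them.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:dc} and~\ref{thm:epc}, the random group min-max rules are the PFGBRs. Take any decomposition $\varphi=\sum_w\lambda_wf_w$ of such a rule. Lemma~\ref{lem:mm} gives $f_w(P^\gamma)=b^w_\gamma$, so $\beta_\gamma(L_t)=F_t(P^\gamma)$ is the total weight of those $w$ with $b^w_\gamma\in L_t$. Let $\gamma\gg\gamma'$ and $r\le s$. Since $b^w_\gamma\preceq b^w_{\gamma'}$, every $w$ with $b^w_{\gamma'}\in L_{r-1}$ also has $b^w_\gamma\in L_s$. Subtracting,
\[
\beta_\gamma(L_s)-\beta_{\gamma'}(L_{r-1})=\sum_{\{w\,:\ b^w_{\gamma'}\succeq a_r,\ b^w_\gamma\preceq a_s\}}\lambda_w.
\]
Thus the inequalities in (a) and (b) are those of Theorem~\ref{thm:dcfair}.
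\end{proof}

\section{Summary}
On the full domain of strict single-peaked preferences over a finite line, a unanimous and strategy-proof rule decides each cut as an election between the two alternatives next to it. Under group-wise anonymity, the result of that election depends only on how many members of each group are on each side. This is the fixed group ballot form. The group min-max rules in the decomposition are the quantiles of the rule, and the fairness conditions are lower bounds on increments of its distribution function. Together these facts give the direct and extreme point characterizations of Sreedurga et al.\ \cite{SSRN}.

\end{document}
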